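# Decomposing Structural Equations Without Changing the Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern [2015] observed that, under his modification of the Halpern-Pearl definition of causality, spelling out the mechanism behind an equation can change what counts as a cause. Here it is shown that the change can always be avoided. (a) Every model can be decomposed into equations with at most two parents so that, for all effects and all contexts, the causes and parts of causes among the original variables stay the same. (b) For binary models, binary variables with three parents suffice, at a cost linear in the circuit size of the equations. (c) With binary variables and two parents, causes can be preserved only for conjunctions of literals, equalities of literals, and their negations. Even preserving the causes of a single variable's value can require exponential size. (d) The construction in (b) also preserves causes under the updated definition, whereas under the original definition no bound on the number of binary parents suffices.

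## 1 Introduction

Every causal story is told at some level of detail. One modeler writes a single equation saying how the votes determine the outcome of an election; another describes each step of the count. The two agree about what would happen under every change in the votes. They may still disagree about what caused the outcome.

Consider the following example [Halpern, 2015, Example 3.6]. Either lightning ($L$) or a dropped match ($MD$) is enough for a forest fire, so $FF=L\vee MD$, and both in fact occur. Under Halpern's modification of the Halpern-Pearl (HP) definition, the lightning is part of a cause of the fire, but is not itself a cause. Now describe the three ways that the fire can start:
$$G_1=L\wedge\neg MD,\quad G_2=\neg L\wedge MD,\quad G_3=L\wedge MD,\quad FF=G_1\vee G_2\vee G_3.$$
The modified definition lets us freeze $G_2$ at its actual value 0. If we then remove the lightning, there is no fire. So the lightning has become a cause.

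Halpern regards this as appropriate, since a modeler who includes these variables presumably cares about how the fire started. But a modeler may add variables just to break a large equation into small steps. *Can that always be done without changing the causes, and at what cost?*

It is well known that adding variables can matter. Halpern and Hitchcock [2010, Section 4.1] ask for a characterization of the additions that leave causal verdicts alone. Halpern [2016] shows that verdicts can alternate forever along a sequence of conservative extensions, and Beckers [2021] proposes stronger notions of equivalence between models. Meliou et al. [2009] and Caltais, Lopuhaä-Zwakenberg, and Stoelinga [2026] give logically equivalent models with different causes. As far as I know, the existence and size of cause-preserving decompositions of general equations have not been studied.

There is reason to expect bad news. A frozen variable behaves like a slow gate in a circuit, and the forest-fire example is what circuit designers call a *static hazard*. Hazards can be removed [Huffman, 1957], but removing them can take exponentially many gates [Ikenmeyer et al., 2019].

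I show that causes can nevertheless be preserved with linear overhead. The idea is to evaluate the equation several times. If freezing makes the first evaluation give a wrong answer, then that answer is not the actual one. It can therefore be used to mark a second evaluation, so that its intermediate values cannot be confused with frozen ones.

Section 2 gives the definitions and characterizes the replacements of an equation that preserve causes. Section 3 contains the constructions. Section 4 shows that the question separates the original HP definition from the other two. Section 5 shows that three parents are necessary in binary models.

## 2 The HP definitions and decompositions

### 2.1 Causal models

A causal model $M$ has finitely many exogenous and endogenous variables. Each variable $V$ has a finite range $\mathcal R(V)$. Each endogenous variable $Y$ has an equation $Y=f(P_1,\dots,P_n)$. The $P_i$, which may be exogenous or endogenous, are its *parents*, and the parent relation is acyclic. The *in-degree* of $M$ is the largest number of parents of a variable. The model is *binary* if all ranges are $\{0,1\}$.

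A *context* $u$ assigns values to the exogenous variables, and a *world* assigns values to the endogenous ones. The *actual world* is the unique solution of the equations in context $u$; a star denotes actual values. An *effect* $\varphi$ is a Boolean combination of events $V=v$, with $V$ endogenous, that holds in the actual world. The formula $[\vec X\leftarrow\vec x]\varphi$ says that $\varphi$ holds in the solution obtained when the equations for $\vec X$ are replaced by the constants $\vec x$.

For a function $f$, let $M_f$ be the model with exogenous variables $U_1,\dots,U_n$ and equations $X_i=U_i$ and $Y=f(X_1,\dots,X_n)$. I call the $X_i$ its *inputs*.

### 2.2 The definitions of causality

A cause must actually occur, so I identify the candidate cause $\vec X=\vec x^*$ with the set $\vec X$. It is a *cause* of $\varphi$ if it is minimal among the sets satisfying the condition AC2. Its members are then *parts* of a cause. There are three versions of AC2; in each, $\vec W$ is a set of endogenous variables disjoint from $\vec X$.

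- *Original* [Halpern and Pearl, 2001]: there are $\vec x',\vec W,\vec w$ such that (a) $[\vec X\leftarrow\vec x',\vec W\leftarrow\vec w]\neg\varphi$, and (b) $[\vec X\leftarrow\vec x^*,\vec W\leftarrow\vec w,\vec Z\leftarrow\vec z^*]\varphi$ for every set $\vec Z$ disjoint from $\vec X\cup\vec W$.
- *Updated* [Halpern and Pearl, 2005]: the same, except that (b) must also hold when only a subset of $\vec W$ is set to its values in $\vec w$.
- *Modified* [Halpern, 2015]: there are $\vec x',\vec W$ such that $[\vec X\leftarrow\vec x',\vec W\leftarrow\vec w^*]\neg\varphi$.

Unless I say otherwise, the modified definition is meant.

Call a world an *$S$-world* if every variable outside $S$ either has its actual value or obeys its equation. These are exactly the worlds obtained by setting $S$ arbitrarily and freezing some other variables. Thus, **$S$ satisfies the modified AC2 iff some $S$-world falsifies $\varphi$.**

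### 2.3 Decompositions

A *network* for the equation $Y=f(P_1,\dots,P_n)$ is a sequence of variables, called *gates*, the last of which is $Y$. Each gate has an equation whose parents are among the *inputs* $P_i$ and the earlier gates. Write $G[x]$ for the value of an input or gate $G$ when the inputs have values $x$ and all these equations are obeyed. It is required that $Y[x]=f(x)$. The *size* of the network is its number of gates.

A *decomposition* $M'$ of $M$ replaces each equation by a network, using disjoint sets of new variables. Interventions on the old variables affect the old variables just as they did in $M$, so $M'$ is a conservative extension in the sense of [Halpern, 2016].

**Definition 2.1:** A decomposition $M'$ of $M$ is *neutral* if, for every context and every effect $\varphi$ over the old variables, a set of old variables is a cause of $\varphi$ in $M'$ iff it is one in $M$. It is *fully neutral* if, in addition, an old variable is part of a cause of $\varphi$ in $M'$ iff it is part of one in $M$. ∎

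Full neutrality asks for more because a cause in $M'$ may mix old and new variables. It matters because, as Halpern stresses, ordinary talk of causes often corresponds to parts of causes. Both properties can be obtained one equation at a time.

**Definition 2.2:** Let $S$ be a set of gates in a network for $f$. An *$S$-run from $x$ to $y$* is an assignment in which the inputs have values $y$, and every gate $G\notin S$ either has value $G[x]$ or obeys its equation. A *run* is an $\emptyset$-run. The network is *steady* if $Y\in\{f(x),f(y)\}$ in every run from $x$ to $y$, for all $x,y$.

The network *has proxies* if for each $x$ there is a set $K(x)$ of gates, containing $Y$, such that for all $y$:

- **P1.** If $S\cap K(x)=\emptyset$, then $Y\in\{f(x),f(y)\}$ in every $S$-run from $x$ to $y$.
- **P2.** If $G\in K(x)$ and $d\in\mathcal R(Y)$, then $Y=d$ in some $\{G\}$-run from $x$ to $y$.

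When $x$ is the actual value of the parents of $Y$, the members of $K(x)$ are the *proxies* of $Y$. ∎

By P1, a network with proxies is steady. The forest-fire network is not steady, since it has a run from $(1,1)$ to $(0,1)$ with output 0.

**Proposition 2.3:**

*(a) A decomposition that uses only steady networks is neutral.*

*(b) In a neutral decomposition of $M_f$, the network for $Y$ is steady.*

*(c) Suppose that all the networks in $M'$ have proxies, and $\varphi$ mentions only old variables. Then the causes of $\varphi$ in $M'$ are exactly the sets obtained from a cause of $\varphi$ in $M$ by replacing each variable by one of its proxies. In particular, $M'$ is fully neutral.*

**Proof:** (a) Let $S$ be a set of old variables. It suffices to show that the restrictions of the $S$-worlds of $M'$ are exactly the $S$-worlds of $M$. In an $S$-world of $M'$, the network of each $Y\notin S$ carries a run from the actual parent values $x$ to the current ones $y$. Hence $Y$ has its actual value $f(x)$ or obeys its old equation. Conversely, an $S$-world of $M$ extends to one of $M'$ by letting every new variable obey its equation.

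(b) Suppose that a run from $x$ to $y$ has output $d\notin\{f(x),f(y)\}$. In context $x$, let $\varphi$ be $\neg(\vec X=y\wedge Y=d)$, where $\vec X$ consists of all the inputs. In $M'$, the set $\vec X$ satisfies AC2, so it contains a cause. In $M_f$, no subset of $\vec X$ satisfies AC2.

(c) For a set $S$ of endogenous variables of $M'$, let $\pi(S)$ consist of the old variables that have a proxy in $S$. By P1, every $S$-world of $M'$ restricts to a $\pi(S)$-world of $M$. Conversely, every $\pi(S)$-world extends to an $S$-world: use P2 in the networks of the variables in $\pi(S)$, and compute the remaining new variables from their equations. So $S$ satisfies AC2 in $M'$ iff $\pi(S)$ does in $M$.

A minimal such $S$ contains only proxies, and at most one for each variable, since otherwise an element could be deleted without changing $\pi(S)$. For sets $S$ of this form, $\pi$ is an inclusion-preserving bijection between the subsets of $S$ and those of $\pi(S)$. This gives the description of the causes. Full neutrality follows because $Y$ is the only old proxy of $Y$. ∎

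Parts (a) and (b) answer Halpern and Hitchcock's question for decompositions: a network can replace an equation in every model, with no change in the causes among the old variables, iff it is steady.

## 3 Constructing neutral decompositions

I start with the case where the new variables may have more than two values. The construction tags intermediate results in order to detect stale ones, a device familiar from concurrent computing (see, for example, [Lamport, 1977]). No counter is available to supply a fresh tag here, so the tag is a first attempt at the answer.

**Theorem 3.1:** *Suppose that $f$ has a network with $n$ inputs, size $s$, in-degree at most $k$, where $k\ge2$, and ranges of size at most $r$. Then $f$ has a network with proxies of size at most $3s+2n$, in-degree at most $k$, and ranges of size at most $r^2+r+1$. In particular, every causal model has a fully neutral decomposition of in-degree at most two.*

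**Proof:** If $f$ is constant, use the single gate $Y$. Otherwise, eliminate parentless gates from the given network $N$ by substituting their values. Let $h_G$ be the equation of gate $G$ in $N$. The new network has three layers.

*Guess.* Take a copy of $N$, and call its output $F$.

*Check.* For every input or gate $V$ of $N$, add a gate $V^c$ with range $(\mathcal R(Y)\times\mathcal R(V))\cup\{\bot\}$. For an input, let $P_i^c=(F,P_i)$. For a gate $G$, the parents of $G^c$ are the check copies of the parents of $G$. If their values are $(t,v_1),\dots,(t,v_\ell)$, all with the same tag $t$, then $G^c=(t,h_G(v_1,\dots,v_\ell))$. Otherwise $G^c=\bot$.

*Repair.* For every $V$, add a gate $V^r$ whose values are those of $V$, together with a new symbol $\langle d\rangle$ for each $d\in\mathcal R(Y)$. Let $P_i^r=\langle d\rangle$ if $Y^c=(d,d)$, and let $P_i^r=P_i$ if $Y^c$ is not of this form. The gate $G^r$ reads the repair copies of the parents of $G$. It copies the first bracketed value among them, and applies $h_G$ if there is none. The output gate is $Y^r$, with brackets removed from its value.

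When all equations are obeyed on input $x$, we have $F=f(x)$, $V^c=(f(x),V[x])$, and $V^r=\langle f(x)\rangle$. So the network computes $f$.

Now consider a run from $x$ to $y$. I claim that if $V^c=(t,v)$ with $t\ne f(x)$, then $v=V[y]$. Such a gate does not have its value at $x$, so it obeys its equation. If $V$ is an input, the claim follows. Otherwise all the parents of $V^c$ have tag $t$, and the claim follows by induction.

In particular, $Y^c=(d,d)$ implies $d\in\{f(x),f(y)\}$. A second induction now shows that each $V^r$ has one of the values $\langle f(x)\rangle$, $\langle f(y)\rangle$, or $V[y]$. Thus, the network is steady.

To obtain proxies, delete all gates with no path to the output. Give each remaining gate other than the output an additional value $d^!$ for each $d\in\mathcal R(Y)$. A gate that sees such a value among its parents copies the first one; the output gate returns $d$ instead. These values never occur in a run, so the network is still steady. Let $K(x)$ consist of all the gates. Then P1 is just steadiness. For P2, set $G$ to $d^!$ and compute the other gates. The bounds on size and range are immediate.

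Finally, every function has a network of in-degree at most two, which collects the inputs into a tuple one at a time. The last statement therefore follows from Proposition 2.3(c). ∎

A binary variable cannot carry both a tag and a value. In its place I use the double-rail encoding, standard in asynchronous circuit design, in which a bit is represented by $(1,0)$ or $(0,1)$, and an equal pair carries no data.

**Theorem 3.2:** *Suppose that $f:\{0,1\}^n\to\{0,1\}$ has a Boolean circuit with $s$ gates of fan-in at most two. Then $f$ has a binary network with proxies, of in-degree at most three and size $O(s+n)$, that also satisfies:*

- **P3.** *If $f(x)=f(y)$ and $G\in K(x)$, then setting $G$ to $1-G[x]$ and computing all other gates from input $y$ gives $Y=1-f(x)$.*

*In particular, every binary model has a fully neutral binary decomposition of in-degree at most three.*

**Proof:** Again, a constant function gets a single gate. Otherwise, by computing each gate together with its negation and eliminating constants, we get a circuit $D$ of $O(s)$ two-input AND and OR gates such that $D(y,\bar y)=f(y)$. Here $\bar y$ is the bitwise complement of $y$.

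Let $H_0,H_1$ be earlier gates or constants, called *controls*. The *stage* $D\langle H_0,H_1\rangle$ consists of the $2n$ gates
$$T_i=H_{P_i},\qquad T_i'=H_{1-P_i},$$
followed by a copy of $D$ applied to $(\vec T,\vec T')$. Each gate has at most three parents. With controls $(0,1)$, the stage computes $f$. With controls $(c,c)$, all its gates compute $c$.

The network has four stages, each named after its output:
$$F=D\langle0,1\rangle,\qquad A=D\langle0,F\rangle,\qquad B=D\langle F,1\rangle,\qquad R=D\langle A,B\rangle.$$
It also has two *alarms*,
$$E_0=\bigvee_{G\text{ in stage }A\text{ or }R}(\neg F\wedge\neg B\wedge G),\qquad E_1=\bigvee_{G\text{ in stage }B\text{ or }R}(F\wedge A\wedge\neg G).$$
Each term is one gate, and each disjunction is a tree of two-input OR gates. The output is the single gate
$$Y=\text{if }R\text{ then }\neg E_1\text{ else }E_0.$$
The size is $O(s+n)$.

Suppose that all equations are obeyed on input $x$. If $f(x)=0$, then $F=B=0$ and all gates of stages $A$ and $R$ are 0. If $f(x)=1$, then $F=A=1$ and all gates of stages $B$ and $R$ are 1. In either case all alarm gates are 0, and $Y=f(x)$.

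The key fact about a stage is the following.

> *Suppose that $f(y)=0$ and both controls have value 0 at $x$. Consider an $S$-run from $x$ to $y$, where $S$ contains no gate of the stage. If $H_0=0$ in this run, then the output of the stage is 0. If also $H_1=0$, then all its gates are 0.*

Indeed, every gate of the stage is either 0 or obeys its equation. If $H_0=0$, then $T_i\le y_i$ and $T_i'\le 1-y_i$. By monotonicity and induction, every gate is at most its value in $D(y,\bar y)$, so the output is at most $f(y)=0$. If both controls are 0, the same induction shows that all gates are 0.

Reversing the inequalities proves the dual fact. Suppose that $f(y)=1$ and both controls are 1 at $x$. Then $H_1=1$ forces output 1, and $H_0=H_1=1$ forces all gates to be 1.

*Case $f(x)=0$.* Let $K(x)$ consist of $Y$ and all gates of stage $A$, stage $R$, and alarm $E_0$.

For P1, we may assume that $f(y)=0$. Take an $S$-run with $S\cap K(x)=\emptyset$. The key fact gives $A=0$, and then $R=0$. It also shows that stage $A$ is entirely 0 if $F=0$, and stage $R$ is entirely 0 if $B=0$. So every term of $E_0$ is 0, whether it is frozen or computed. Hence $E_0=0$ and $Y=0$.

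For P3, set $G\in K(x)$ to 1 and compute the other gates from $y$, where $f(y)=0$. The case $G=Y$ is trivial. Otherwise, stages $F$ and $B$ are unaffected, so $F=B=0$. It follows that $E_0=1$ and $E_1=0$, so $Y=1$ whatever the value of $R$.

*Case $f(x)=1$.* Let $K(x)$ consist of $Y$ and all gates of stage $B$, stage $R$, and alarm $E_1$.

For P1, assume that $f(y)=1$. The dual fact gives $B=1$, and then $R=1$. Stage $B$ is entirely 1 if $F=1$, and stage $R$ is entirely 1 if $A=1$. Hence $E_1=0$ and $Y=1$.

For P3, flipping a proxy other than $Y$ leaves $F=A=1$. So $E_1=1$, $E_0=0$, and $Y=0$.

It remains to check P2. The output $f(x)$ is obtained by freezing $Y$, and the output $f(y)$ by computing every gate. If these are equal, P3 supplies the other value. ∎

The four stages alone form a steady network with output $R$. The alarms are needed only for parts of causes and for the updated definition.

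## 4 Comparison to the original and updated definitions

The earlier definitions allow contingencies in which the new variables take non-actual values. For the updated definition, this does no harm.

**Theorem 4.1:** *The decomposition of a binary model given by Theorem 3.2 is also neutral under the updated HP definition.*

The proof is in Appendix A.

The original definition behaves quite differently. Meliou et al. [2009] and Caltais et al. [2026] give particular decompositions that change its verdicts. The next theorem shows that, for a forest fire with enough possible sources, every binary decomposition of bounded in-degree does so, whatever its size.

**Theorem 4.2:** *Let $f$ be the disjunction of $k+2$ variables. No binary decomposition of $M_f$ of in-degree at most $k$ is neutral under the original HP definition.*

**Proof:** Every intervention below sets all the inputs, so only the network for $Y$ matters. Let $x^0=(0,0,\dots,0)$ and $x^1=(1,0,\dots,0)$. Let $\Delta$ be the set of gates whose values at $x^0$ and $x^1$ differ. Rename their values so that $G[x^b]=b$ for $G\in\Delta$; this already holds for $Y$.

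A *channel* is a pair $(v_0,v_1)$ of assignments to the inputs and gates such that:

1. They differ on exactly one input $X_i$, the *source*. If $i=1$, then $v_b(X_1)=b$.
2. The set $Z$ of gates on which they differ satisfies $Y\in Z\subseteq\Delta$.
3. In $v_b$, every gate of $Z$ has value $b$ and obeys its equation.

The ordinary evaluations at $x^0$ and $x^1$ form a channel.

It suffices to find a channel in which some input $X_j$ other than the source has value 1. Given such a channel, choose $b$ with $v_b(X_i)=x^b_i$, which is possible by condition 1. In context $x^b$, consider the effect $\varphi=(X_j=0\vee Y=b)$.

In the decomposition, take the contingency that gives the other inputs, and the gates outside $Z$, their common values in the channel. Changing $X_i$ produces $v_{1-b}$, which falsifies $\varphi$. Keeping $X_i$ at its actual value produces $v_b$, which satisfies $\varphi$. In $v_b$ the gates of $Z$ already have their actual values, so resetting any of them changes nothing. Thus, $X_i$ is a cause of $\varphi$.

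In $M_f$, it is not. A contingency satisfying AC2(a) must give $X_j=1$. Under that contingency $X_i$ affects neither $X_j$ nor $Y$, so AC2(b) fails.

To find the required channel, start with one for which $|Z|$ is least. The first gate $G$ of $Z$ has the source $X_i$ as a parent. Since there are $k+2$ inputs, some $X_j$ with $j\ne1$ is not a parent of $G$; in particular, $j\neq i$. If $X_j=1$ in the channel, we are done.

Otherwise, form $v_0'$ and $v_1'$ from $v_0$ and $v_1$ by changing $X_j$ to 1 and recomputing the gates of $Z$ in order, in both assignments together. Make one exception: when a gate would get value 1 in $v_0'$ and value 0 in $v_1'$, give it value 0 in both. Then every gate of $Z$ either obeys its equation in $v_b'$ or has value $b$ there. Also $v_b'(G)=b$, since no parent of $G$ has changed.

Suppose that $v_b'(Y)\ne b$ for some $b$. Then $v_b$ and $v_b'$, suitably ordered, form a channel with source $X_j$. They differ only on gates in $Z-\{G\}$, contradicting minimality.

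So $v_b'(Y)=b$ for both $b$. By construction, any gate on which $v_0'$ and $v_1'$ differ has values $(0,1)$ and obeys its equation in both. Thus $(v_0',v_1')$ is a channel with $X_j=1$. ∎

## 5 The complexity of using two binary parents

I now return to the modified definition, and show that "three" cannot be replaced by "two" in Theorem 3.2.

For $p,q\in\{0,1\}^n$, let $[p,q]$ be the subcube of points that agree with $p$ and $q$ wherever these agree. A *monotone circuit* has only two-input AND and OR gates. The idea of relabeling gates to extract a monotone circuit is taken from Ikenmeyer et al. [2019]. They use three-valued logic around one input vector; here I compare two contexts.

**Lemma 5.1:** *Consider a binary network for $f$ of size $s$ and in-degree at most two. Let $f(p)=0$ and $f(q)=1$. There is a function $m$ on $[p,q]$ such that:*

*(a) for each $y\in[p,q]$, some assignment with output $m(y)$ is both a run from $p$ to $y$ and a run from $q$ to $y$;*

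*(b) in coordinates on $[p,q]$ in which $p=\vec0$ and $q=\vec1$, the function $m$ has a monotone circuit of size at most $s$.*

**Proof:** Freeze every gate with $G[p]=G[q]$ at this common value, and compute the others from $y$. Let $m(y)$ be the output. This gives (a).

Rename the values of the remaining gates, and of the inputs that vary on $[p,q]$, so that they are 0 at $p$ and 1 at $q$. Each remaining gate is now a function of at most two arguments that maps all zeros to 0 and all ones to 1. Such a function is AND, OR, or a copy of one argument. ∎

The last step fails for three arguments. The if-then-else gates of Theorem 3.2 preserve all zeros and all ones, but are not monotone.

**Theorem 5.2:** *For Boolean $f$, the model $M_f$ has a neutral binary decomposition of in-degree at most two iff $f$ or $\neg f$ has one of the forms*
$$\ell_1\wedge\dots\wedge\ell_t\qquad\text{or}\qquad \ell_1=\dots=\ell_t,$$
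*where the $\ell_i$ are literals on distinct inputs. The empty conjunction is allowed.*

**Proof:** By Proposition 2.3, the question is whether $f$ has a steady network of this kind. Negating inputs or the output does not affect the answer.

*Sufficiency.* Constants are trivial. Since the output is binary, only runs with $f(x)=f(y)$ need checking.

For a conjunction, compute $F=\bigwedge_i\ell_i$, and then $Y=\bigwedge_i(F\wedge\ell_i)$, using trees of AND gates. Each term $F\wedge\ell_i$ is one gate that reads its input directly. If $f(x)=f(y)=1$, no relevant input has changed. If $f(x)=f(y)=0$, choose $\ell_i$ false at $y$. The gate $F\wedge\ell_i$ and all gates on its path to $Y$ are 0, whether frozen or computed.

For an equality, use one gate to test $\ell_i=\ell_j$ for each pair, and take their conjunction by a tree. If $f(x)=f(y)=1$, all gates are 1 in every run. If $f(x)=f(y)=0$, some pair is unequal at both $x$ and $y$. To see this, take a pair that is unequal at $x$. If it is equal at $y$, take a literal that differs from both members at $y$; it also differs from one of them at $x$. The gate for the resulting pair, and all gates on its path to $Y$, are 0 in every run.

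*Necessity.* In a steady network, Lemma 5.1(a) gives $m(y)\in\{0,f(y)\}\cap\{1,f(y)\}$. So $m=f$ on $[p,q]$. Since $m$ is monotone, $f$ cannot alternate along a sequence of four points in which each coordinate changes at most once. This implies:

> (∗) If $f(p)=f(q)$ and $f$ is not constant on $[p,q]$, then $f$ is constant on $[p,\bar q]$.

For if $p'\in[p,\bar q]$ and $z\in[p,q]$ both had value $1-f(p)$, then $p',p,z,q$ would be such a sequence.

If every two-dimensional face of the cube has an even number of ones, then $f$ is affine over $GF(2)$. It depends on at most two inputs, since flipping three relevant inputs in turn would give an alternation. So it has a listed form.

Otherwise, after negations and a reordering, there is $z_0$ with $f(0,0,z_0)=0$ and $f(0,1,z_0)=f(1,0,z_0)=1$. By (∗), $f(0,1,z)=f(1,0,z)=1$ for all $z$. Let
$$P=\{z:f(0,0,z)=0\},\qquad Q=\{z:f(1,1,z)=0\}.$$
Note that a nonempty set that contains $[p,q]$ whenever it contains $p$ and $q$ is a subcube, since it is closed under flipping any coordinate that varies on it.

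Suppose that $Q$ is empty. Then all zeros of $f$ have first coordinate 0. If $f$ were not constant between two zeros, (∗) would give a zero with first coordinate 1. So the zeros form a subcube, and $\neg f$ is a conjunction.

Suppose that $Q$ is nonempty. For $z\in P$ and $z'\in Q$, apply (∗) to $(0,0,z)$ and $(1,1,z')$, in both orders. This gives $[z,\bar z']\subseteq P$ and $[z',\bar z]\subseteq Q$. Hence $Q=\{\bar z:z\in P\}$, and $P$ is a subcube. The zeros of $f$ therefore form two opposite subcubes, so $\neg f$ is an equality of literals. ∎

**Example 5.3:** In the firing-squad example of Hopkins and Pearl [2003], the prisoner's death is given by $(X_1\wedge X_2)\vee X_3$. This function alternates along $100,110,010,011$. So however this equation is broken into binary steps with two parents, some effect acquires a new cause in some context. ∎

Theorem 5.2 uses effects that mention the inputs as well as $Y$. We might hope to do better by caring only about $Y$. Call a network *weakly neutral* if substituting it into $M_f$ preserves, in every context, the sets of inputs that are causes of the actual value of $Y$.

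**Theorem 5.4:** *Let $f$ be a monotone Boolean function that depends on at least two inputs. The least size of a weakly neutral binary network for $f$ of in-degree at most two equals the least size of a monotone circuit for $f$.*

**Proof:** Given such a network, apply Lemma 5.1 with $p=\vec0$ and $q=\vec1$. If $m(y)=1$, then $\{X_i:y_i=1\}$ contains a cause of $Y=0$ in context $\vec0$. By weak neutrality, this is also so in $M_f$. Hence $f(z)=1$ for some $z\le y$, and $f(y)=1$. Dually, context $\vec1$ shows that $m(y)=0$ implies $f(y)=0$. So $m=f$, which gives the lower bound.

Conversely, take a monotone circuit for $f$, and suppose that $f(x)=0$. In a run from $x$ to $y$, each gate $G$ is at most $G[x\vee y]$, by induction. So output 1 implies $f(x\vee y)=1$, and $x\vee y$ differs from $x$ only where $y$ does. Thus, a set of inputs that satisfies AC2 in the decomposition satisfies it in $M_f$. The reverse implication holds for every decomposition. The case $f(x)=1$ is dual. ∎

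The second half of this proof is closely related to the analysis of fault trees by Caltais et al. [2026].

Tardos [1988] constructed monotone functions that have polynomial-size Boolean circuits but require monotone circuits of size $2^{n^{\Omega(1)}}$. Together with Theorems 3.2 and 5.4, this gives the following.

**Corollary 5.5:** *There are Boolean functions $f_n$ such that $M_{f_n}$ has a fully neutral binary decomposition of in-degree three and polynomial size, while every weakly neutral binary network for $f_n$ of in-degree two has size $2^{n^{\Omega(1)}}$.*

Hazard-free circuits have no such gap. Ikenmeyer et al. [2019] prove that the hazard-free complexity of a monotone function equals its monotone complexity. Allowing three-input gates changes this by at most a constant factor, since each such gate has a hazard-free circuit of constant size. The difference is that hazard-freeness must allow for delays on individual wires, while in a causal model all children of a variable see the same value. The constructions of Section 3 rely on this when they read the inputs several times. Friedrichs, Függer, and Lenzen [2018] also avoid the exponential cost by reading inputs repeatedly, in a model with special registers.

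## 6 Conclusion

Under the modified definition, dividing equations into small steps never forces a change in the causes. A single decomposition, of linear size, works for all contexts and all effects. Its causes, including those that involve the new variables, are described exactly by Proposition 2.3(c).

The networks constructed here are not offered as natural descriptions of mechanisms. They do lend some support to Halpern's reading of the forest-fire example: when added detail changes the causes, the change is due to the particular mechanism described, or to an insistence on binary steps with two parents. Under the original definition, by contrast, any fixed bound on the number of binary parents forces a change in some model.

Two questions remain open. I do not know whether Theorem 4.2 survives when the new variables may have larger ranges. Nor do I know whether Theorem 4.1 extends to non-binary models or to parts of causes.

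## A Proof of Theorem 4.1

**Theorem 4.1.** *The decomposition of a binary model given by Theorem 3.2 is also neutral under the updated HP definition.*

**Proof:** Fix a context, an effect $\varphi$ over the old variables, and a set $\vec X$ of old variables. It suffices to show that $\vec X$ satisfies the updated AC2 in $M$ iff it does in $M'$.

Given a contingency $(\vec W,\vec w)$, define the *target* of a variable outside $\vec X$ to be its value in $\vec w$ if it is in $\vec W$, and its actual value otherwise. Call a world *tested* if $\vec X$ has its actual value, and every other variable either has its target value or obeys its equation. The updated clause (b) says exactly that $\varphi$ holds in every tested world.

Suppose that $(\vec W,\vec w,\vec x')$ is a witness in $M$. For each $Y\in\vec W$ whose equation $f$ is not constant, choose $z$ such that $f(z)$ is the target of $Y$. Add all gates $G$ of its network to the contingency, with values $G[z]$. Clause (a) still holds.

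In a tested world of $M'$, the network of each $Y\notin\vec X$ with a nonconstant equation carries a run. This run starts from the chosen $z$ if $Y\in\vec W$, and from the actual parent values otherwise. By steadiness, $Y$ has its target value or obeys its old equation. The same is trivially true for constant equations, which were left unchanged. So the world restricts to a tested world of $M$, and clause (b) holds.

Conversely, suppose that $(\vec W',\vec w',\vec x')$ is a witness in $M'$, and let $\omega$ be the world produced in clause (a). Let $\vec W$ consist of the old variables outside $\vec X$ that either belong to $\vec W'$ or violate their old equation in $\omega$. Let $\vec w$ be their values in $\omega$. Then $(\vec W,\vec w,\vec x')$ produces the restriction of $\omega$ in $M$, so clause (a) holds.

For clause (b), I show that every tested world of $M$ extends to a tested world of $M'$. The networks can be treated separately. Consider an old variable $Y$ with equation $f$, whose parents have actual values $x$ and have values $y$ in the tested world. If $Y\in\vec X$, or $Y=f(y)$, or $Y$ has the same target in both models, just compute the new gates from their equations.

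In the remaining case, $Y\in\vec W-\vec W'$, and $Y$ has its target value $\omega(Y)$. This value differs from both $f(x)$ and $f(y)$, so $f(x)=f(y)$. Let $S$ be the set of gates in the network of $Y$ that $\vec w'$ sets to non-actual values. On this network, $\omega$ is an $S$-run from $x$ whose output is not $f(x)$ and violates the old equation. By P1, $S$ contains a proxy $G$, and $G\ne Y$ because $Y\notin\vec W'$.

Give $G$ its target value $1-G[x]$, and compute the other gates from $y$. By P3, the output is $1-f(x)=\omega(Y)$, as required. ∎
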